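# On the Worst-Case Exponents of FISTA and Alternated Extrapolation under the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence exponent of FISTA, and of the alternated extrapolation of Iutzeler and Malick, on convex composite problems in Hilbert spaces with the Kurdyka–Łojasiewicz property. The result covers every desingularizing exponent $\theta\in\,]0,1[$, every fixed stepsize $\gamma\le 1/L$, and the usual inertial sequences $\alpha_k\approx 1-a/k$ with $a>1$. Neither flatness nor uniqueness of the minimizer is assumed. Four regimes appear. With Nesterov's sequence, the exponent stays equal to $2$ up to $\theta=1/4$, and beyond that it never exceeds the exponent of the unaccelerated algorithm. Finite length of the iterates is guaranteed exactly when $a>3$ or $\theta>1/4$. Upper and lower bounds match up to logarithms. The lower bounds allow infinite dimension, so in $\mathbb R^n$ they concern dimension-free estimates.

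## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. We study the problem
$$\min_{x\in\mathcal H}F(x):=f(x)+g(x),$$
with $f$ and $g$ convex and $f$ smooth. Its solution set is $X^\star$ and its optimal value is $F^\star$. The proximal gradient algorithm iterates the operator $\mathsf T(x):=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$.

Two accelerated versions can be written together. Take $b\in\{0,1\}$, numbers $t_k\ge1$, and $\alpha_k:=(t_k-1)/t_{k+1}$. Starting from $\hat y_0=x_0$, set for $k\geq 1$
$$y_{k}=\mathsf T(x_{k-1}),\qquad \hat y_{k}=\mathsf T^{\,b}(y_{k}),\qquad x_{k}=\hat y_{k}+\alpha_{k}(y_{k}-\hat y_{k-1})+\frac{y_{k}-\hat y_{k}}{t_{k+1}}. \tag{1}$$
For $b=0$ we have $\hat y_k=y_k$, and (1) is FISTA [2, 3]. For $b=1$, a plain step follows each extrapolated one. This is the alternated extrapolation of Iutzeler and Malick [1, Sec. 4.3], whose even and odd iterates are $y_k$ and $\hat y_k$.

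The usual sequences satisfy $\alpha_k\approx1-a/k$, and we call $a$ the *friction*. Nesterov's rule $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$ has $a=3$. The rule $t_{k+1}=(k+c)/c$ of [4] has $a=c+1$.

**Inertia versus Geometry.** Suppose that $F$ has the Kurdyka–Łojasiewicz (KL) property with a desingularizing function proportional to $t^\theta$, and put
$$\nu:=\frac1{1-2\theta}\ \text{ if }\theta<\tfrac12,\qquad \nu:=+\infty\ \text{ if }\theta\ge\tfrac12 .$$
The plain algorithm converges at rate $\mathcal O(k^{-\nu})$, and at least linearly if $\nu=+\infty$. For $\theta<1/2$, restarted methods reach the optimal rate $\mathcal O(k^{-2\nu})$ [5]. Iutzeler and Malick showed that geometry also helps without restarts: for alternated extrapolation, $F(\hat y_k)-F^\star=o(k^{-1/(1-\theta)})$. This improves the exponent $2$ when $\theta>1/2$. How much does an accelerated algorithm really gain from the KL property?

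Existing answers need more than this property, or cover part of the range.

- Sharp rates are known under an additional *flatness* assumption, for the continuous-time model of [6] in [7, 8] and for the algorithm in [9].
- The closest result without flatness is due to Aujol, Dossal, Labarrière and Rondepierre [10]. For coercive $F$ and $\theta<1/2$, they obtain $\mathcal O(k^{-2\nu})$ for FISTA when $a>4\nu+1$, and finite length of the iterates when $a>5$. Nesterov's sequence is not covered.
- For $\theta=1/2$, polynomial rates that improve with $a$ are given in [10] and, under a local error bound, in [11]. We claim no novelty for the last-iterate upper bound at this value of $\theta$.

**Contributions and Outline.** We compute the worst-case exponent of $F(y_k)-F^\star$ in Hilbert spaces, for both algorithms, all $\theta\in\,]0,1[$ and all $a>1$ (Theorems 3.2 and 3.3). For Nesterov's sequence, it is

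| $0<\theta\le\frac14$ | $\frac14\le\theta\le\frac5{12}$ | $\frac5{12}\le\theta\le\frac12$ | $\frac12\le\theta<1$ |
|:-:|:-:|:-:|:-:|
| $2$ | $\dfrac1{1-2\theta}$ | $6$ | $\dfrac3{1-\theta}$ |

With this sequence, the two effects therefore never add up in the worst case. For $\theta\le1/4$, geometry does not improve the exponent given by inertia. For $\theta\geq1/4$, inertia does not improve the exponent given by geometry.

For general friction and $\theta<1/2$, algorithm (1) beats the plain exponent if and only if $a>3\nu/2$. It reaches the optimal exponent if and only if $a\ge3\nu$.

The main new tool is a family of worst-case functions. Along the iterates, they can behave like a norm, for which friction is least effective, while their slope decreases as fast as the KL property permits. Convexity allows both behaviors because the trajectory keeps turning into new directions. We do not claim that the exponents are asymptotically sharp in a fixed finite dimension, or for semi-algebraic functions.

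Section 2 gives the assumptions and two standard lemmas. Section 3 proves the upper and lower bounds. Section 4 treats the length of the trajectory, the iterates $\hat y_k$, and some variants.

## 2 Preliminaries: Assumptions and Recalls

The following assumptions hold throughout.

**Assumption 1.** *The function $f$ is convex with an $L$-Lipschitz gradient, $g$ is proper, convex and lower semi-continuous, $X^\star\ne\emptyset$, and $\gamma\in\,]0,1/L]$.*

**Assumption 2.** *For all $k\ge1$, $t_k\ge1$. Moreover, $t_{k+1}-t_k=\frac1{a-1}+\mathcal O(1/k)$ for some $a>1$.*

We say that $F$ has the KL property with exponent $\theta\in\,]0,1[$ if, for some $\kappa,\eta>0$,
$$\operatorname{dist}(x,X^\star)\le\kappa\,(F(x)-F^\star)^\theta\qquad\text{whenever }F(x)\le F^\star+\eta. \tag{2}$$
For convex functions, this error bound is equivalent to the gradient inequality used in [1], on the same sublevel sets and with the same $\theta$ [12, Th. 5]. We only use the form (2).

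Replacing $F$ by $\gamma(F-F^\star)$, we assume in all proofs that $\gamma=L=1$ and $F^\star=0$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

Assumption 2 gives $t_k=k/(a-1)+\mathcal O(\log k)$, and hence
$$\alpha_k=1-\frac ak+\mathcal O\Big(\frac{\log k}{k^2}\Big),\qquad \prod_{i=j}^{k}\alpha_i\asymp\Big(\frac jk\Big)^a\quad\text{for large }j\le k. \tag{3}$$

The next two lemmas are proved in the appendix.

**Lemma 2.1 (Descent with a subgradient term).** *Let $y=\mathsf T(x)$ and $s=x-y+\nabla f(y)-\nabla f(x)$. Then $s\in\partial F(y)$, and*
$$F(y)+\tfrac12\|s\|^2+\tfrac12\|y-w\|^2\le F(w)+\tfrac12\|x-w\|^2\qquad\text{for all }w\in\mathcal H.$$

**Lemma 2.2 (KL on sublevel sets).** *Assume (2). For every $\bar\eta\geq\eta$, put $\bar\kappa=\kappa(\bar\eta/\eta)^{1-\theta}$. If $F(x)\le\bar\eta$ and $s\in\partial F(x)$, then*
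$$\operatorname{dist}(x,X^\star)\le\bar\kappa F(x)^\theta\qquad\text{and}\qquad F(x)^{1-\theta}\le\bar\kappa\|s\|.$$

## 3 Accelerated Algorithms under the KL Property

Let $s_k\in\partial F(y_k)$ be given by Lemma 2.1. We write $F_k=F(y_k)$ and
$$v_k=y_k-\hat y_{k-1},\qquad e_k=y_k-\hat y_k,\qquad m_k=x_k-\hat y_k=\alpha_kv_k+\frac{e_k}{t_{k+1}},\qquad m_0=0 .$$

### 3.1 Two Basic Inequalities

We follow an energy and the squared distance to the solutions:
$$E_k=F_k+\tfrac12\|s_k\|^2+\tfrac12\|v_k\|^2,\qquad \psi(x)=\tfrac12\operatorname{dist}^2(x,X^\star).$$
The function $\psi$ is convex and $1$-smooth, with $\|\nabla\psi\|=\sqrt{2\psi}$. Set
$$\psi_k=\psi(y_k),\qquad \delta_k=\psi(y_k)-\psi(\hat y_{k-1}),\qquad\lambda_k=\psi(y_k)-\psi(\hat y_k).$$

**Lemma 3.1 (Energy and distance).** *We have $\|e_k\|^2\le2F_k$ and $0\le\lambda_k\le\|e_k\|\sqrt{2\psi_k}$. For large $k$,*
$$E_{k+1}\le(1+Ck^{-3/2})E_k-\frac ak\|v_k\|^2-\frac12\|s_k\|^2-\frac14\|e_k\|^2, \tag{4}$$
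$$\delta_{k+1}+F_{k+1}\le\alpha_k\delta_k+(\|v_k\|+\|e_k\|)^2+\frac{\lambda_k}{t_{k+1}}. \tag{5}$$
*Moreover, $E_k\le C\operatorname{dist}^2(x_0,X^\star)$ for all $k\geq1$. The constants depend only on $(t_k)$.*

*Proof.* If $b=1$, apply Lemma 2.1 at $x=y_k$, first with $w=y_k$ and then with $w$ the projection of $y_k$ onto $X^\star$. This gives $F(\hat y_k)+\frac12\|e_k\|^2\le F_k$ and $\lambda_k\ge0$. Both are trivial if $b=0$. The upper bound on $\lambda_k$ follows from the convexity of $\psi$.

Lemma 2.1 with $x=x_k$ and $w=\hat y_k$ now yields
$$E_{k+1}\le F_k-\tfrac12\|e_k\|^2+\tfrac12\|m_k\|^2 .$$
For large $k$, Young's inequality gives
$$\|m_k\|^2\le\frac{\alpha_k^2}{1-2t_{k+1}^{-2}}\|v_k\|^2+\tfrac12\|e_k\|^2,$$
and (4) follows from (3). For the remaining indices, $E_{k+1}\le CE_k$. Lemma 2.1 at $x_0$ gives $E_1\le\frac52\operatorname{dist}^2(x_0,X^\star)$, so $(E_k)$ is bounded as claimed.

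For (5), let $n_k=\nabla\psi(\hat y_k)$. Apply Lemma 2.1 at $x_k$ with $w$ its projection onto $X^\star$, and then use the smoothness of $\psi$:
$$F_{k+1}+\psi(y_{k+1})\le\psi(x_k)\le\psi(\hat y_k)+\langle n_k,m_k\rangle+\tfrac12\|m_k\|^2 .$$
Since $v_k-e_k=\hat y_k-\hat y_{k-1}$, convexity and smoothness give
$$\langle n_k,e_k\rangle\le\lambda_k,\qquad\langle n_k,v_k-e_k\rangle\le\delta_k-\lambda_k+\tfrac12\|v_k-e_k\|^2 .$$
Hence $\langle n_k,m_k\rangle\le\alpha_k\delta_k+\frac{\alpha_k}2\|v_k-e_k\|^2+\lambda_k/t_{k+1}$. As $0\le\alpha_k\le1$ for large $k$, (5) follows. ∎

### 3.2 Complexity Analysis

Define the exponents $p$ and $q$ by Table 1. Regime IV contains all $\theta\ge1/2$.

| Regime | Friction | $p$ (last iterate) | $q$ (best iterate) |
|:-:|:-:|:-:|:-:|
| I | $a\ge3\nu$ | $2\nu$ | $2\nu$ |
| II | $\frac32\nu\le a<3\nu$ | $\frac23a$ | $\frac23a$ |
| III | $\frac12\nu\le a<\frac32\nu$ | $\nu$ | $\nu$ |
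| IV | $a<\frac12\nu$ | $\max\big\{2a,\frac a{1-\theta}\big\}$ | $\frac{2a+1}{2-2\theta}$ |

*Table 1. Convergence exponents of (1).*

**Theorem 3.2 (Convergence rates).** *Let Assumptions 1 and 2 and the KL property (2) hold, and let $b\in\{0,1\}$. If $a\notin\{\nu/2,3\nu\}$, then*
$$F(y_k)-F^\star=\mathcal O(k^{-p}),\qquad\min_{1\leq j\le k}F(y_j)-F^\star=\mathcal O(k^{-q}).$$
*The same bounds hold with an extra factor $\log k$ if $a=\nu/2$, and $(\log k)^\nu$ if $a=3\nu$. The constants depend only on $(t_k)$, $\gamma$, $\theta$, $\kappa$, $\eta$ and a bound on $\operatorname{dist}(x_0,X^\star)$.*

The proof has two independent steps. The first combines the KL property with the subgradient term in (4). Its role as a damping was identified in [13], and [1] applies the KL property to a similar term. The second step uses a Lyapunov function of the kind introduced in [6], with the distance to $X^\star$ as in [10].

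*Proof.* By Lemma 3.1, $(F_k)$ is bounded. Lemma 2.2 thus gives
$$\psi_k\le CF_k^{2\theta},\qquad F_k^{2-2\theta}\le C\|s_k\|^2. \tag{6}$$

*Step 1: regimes III and IV.* For large $k$,
$$\frac{2a}kF_k\le\frac18\|s_k\|^2+Ck^{-1-\nu},$$
with the convention $k^{-\infty}=0$. If $\theta<1/2$, this follows from (6) and Young's inequality. If $\theta\ge1/2$, it follows from $F_k\le C\|s_k\|^2$.

Substituting $\|v_k\|^2=2E_k-2F_k-\|s_k\|^2$ in (4), we obtain for large $k$
$$E_{k+1}+\tfrac14\|s_k\|^2\le\Big(1-\frac{2a}k+Ck^{-3/2}\Big)E_k+Ck^{-1-\nu}.$$
Multiply by $(k+1)^{2a}$ and iterate. Since $\prod_k(1+Ck^{-3/2})$ converges,
$$N^{2a}E_N+\sum_{k<N}k^{2a}\|s_k\|^2\le C+C\sum_{k<N}k^{2a-1-\nu}. \tag{7}$$
So $E_k=\mathcal O(k^{-\nu})$ if $2a>\nu$, and $E_k=\mathcal O(k^{-\nu}\log k)$ if $2a=\nu$. This settles regime III.

In regime IV, the right-hand side of (7) is bounded. Therefore
$$F_k=\mathcal O(k^{-2a}),\qquad\|s_k\|^2=\mathcal O(k^{-2a}),\qquad\min_{k/2\le j\le k}\|s_j\|^2=\mathcal O(k^{-2a-1}).$$
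Together with (6), these give both rates.

*Step 2: regimes I and II.* Here $\theta<1/2$. Put $r=2a/3$ and
$$W_k=k^rE_k+rk^{r-1}(\delta_k+F_k)+r(a+1-r)k^{r-2}\psi(\hat y_{k-1}).$$
Call a term *negligible* if it is $\mathcal O(k^{-3/2}E_k+k^{-3}\psi_k)$. We have $|\delta_k|\le\|v_k\|\sqrt{2\psi_k}+\frac12\|v_k\|^2$, so $k^{-3}(\log k)|\delta_k|$ is negligible.

We bound the contributions of the three terms of $W_k$ to $k^{-r}(W_{k+1}-W_k)$, for large $k$ and up to negligible terms. By (4) and $r/2-a=-r$, the first is at most
$$\frac rkF_k-\frac rk\|v_k\|^2-\frac14\|e_k\|^2 .$$
By (3) and (5), the second is at most
$$-\frac rkF_k+\frac rk(\|v_k\|+\|e_k\|)^2-\frac{r(a+1-r)}{k^2}\delta_k+\frac{C\lambda_k}{k^2}.$$
Since $\psi(\hat y_k)-\psi(\hat y_{k-1})\le\delta_k$ and $\psi(\hat y_k)\le\psi_k$, the third is at most
$$\frac{r(a+1-r)}{k^2}\delta_k .$$
The sum of these three bounds is at most
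$$-\frac14\|e_k\|^2+\frac rk\big(2\|v_k\|\|e_k\|+\|e_k\|^2\big)+\frac C{k^2}\|e_k\|\sqrt{\psi_k},$$
which Young's inequality bounds above by a negligible term. Thus, for large $k$,
$$W_{k+1}-W_k\le Ck^{r-3/2}E_k+Ck^{r-3}\psi_k .$$
The bound on $|\delta_k|$ also gives $W_k\ge\frac12k^rE_k-Ck^{r-2}\psi_k$.

Let $X_k=k^rE_k$ and $\varepsilon=r/\nu-2$. By (6), $k^{r-2}\psi_k\le Ck^\varepsilon X_k^{2\theta}$. Summing from a large index $k_0$, we get
$$X_N\le 2W_{k_0}+CN^\varepsilon X_N^{2\theta}+C\sum_{k_0\le k<N}\big(k^{-3/2}X_k+k^{\varepsilon-1}X_k^{2\theta}\big),$$
where $C$ does not depend on $k_0$. Fix $k_0$ with $C\sum_{k\ge k_0}k^{-3/2}\le1/2$. Then $\bar X_N:=\max_{k_0\le k\le N}X_k$ satisfies
$$\bar X_N\le C+C\,\Theta_N\bar X_N^{2\theta},$$
where $\Theta_N$ is $1$, $\log N$ or $N^\varepsilon$ according to whether $\varepsilon$ is negative, zero or positive. Hence $\bar X_N\le C\Theta_N^\nu$. Since $\varepsilon\nu=r-2\nu$,
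$$E_k=\begin{cases}\mathcal O(k^{-2a/3})&\text{if }a<3\nu,\\ \mathcal O(k^{-2\nu}(\log k)^\nu)&\text{if }a=3\nu,\\ \mathcal O(k^{-2\nu})&\text{if }a>3\nu.\end{cases} \tag{8}$$
As $F_k\le E_k$, the proof is complete. ∎

### 3.3 Worst-Case Functions

**Theorem 3.3 (Matching lower bounds).** *Fix $b\in\{0,1\}$, $\gamma>0$, $\theta\in\,]0,1[$ and a sequence satisfying Assumption 2. For each statement below, there are a separable Hilbert space, a coercive function $F=g$ satisfying Assumption 1 and (2) with $\eta=+\infty$, a point $x_0$ and a constant $c>0$ for which it holds.*

*(i) $F(y_k)-F^\star\ge c\,(k\log k)^{-p}$ for infinitely many $k$.*

*(ii) Provided that $b=0$ or $\theta\le1/2$: $\ F(y_k)-F^\star\ge F(\hat y_k)-F^\star\ge c\,(k\log k)^{-q}$ for all $k\ge2$.*

We prescribe the iterates and then fit a convex function to them, in the spirit of convex interpolation [14]. Planar cycles and spirals have been used in this way for constant inertia [15, 16]. The exponent $2a/3$ is known from the continuous-time model, where it is attained by $|x|$; see [7].

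We take $f=0$, so that $\mathsf T$ is a proximal operator. The first lemma lets us start at a late index with any momentum.

**Lemma 3.4 (Starting from rest).** *Let $\Phi\ge0$ be proper, convex and lower semi-continuous on $\mathcal H$, and let $t_n>3$. Run (1) with $\mathsf T=\operatorname{prox}_\Phi$ from a state $(\hat y_n,m_n)$ at time $n$. Suppose that:*

- *$\Phi$ is finite on the half-line $\hat y_n-\mathbb R_+m_n$;*
- *the iterates $y_k,\hat y_k$ with $k>n$ are bounded;*
- *at these iterates, $\operatorname{dist}(\cdot,Z)\le C\Phi^\theta$ for some nonempty bounded closed convex set $Z\subset\{\Phi=0\}$.*

*Then there are a coercive, convex, lower semi-continuous $F$ on $\mathcal H\times\mathbb R$, with $F^\star=0$ and satisfying (2) with $\eta=+\infty$, and a point $x_0$ with the following property. For $1\le k\le n$, the iterates of (1) have $F\ge1$. For $k>n$, their $\mathcal H$-components are the given iterates, and $F=\Phi$ there.*

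*Proof.* Consider (1), started from rest, on an affine function with gradient $s$. Then $t_{k+1}m_k=-\zeta_ks$, where
$$\zeta_0=0,\qquad\zeta_k=(1-1/t_k)\zeta_{k-1}+t_k-1-b .$$
By induction, $\zeta_k\ge t_k+1/t_k-3\ge-1$. Consequently $\zeta_n>0$, and every move $\hat y_{k-1}\to y_k\to\hat y_k$ is a nonnegative multiple of $-s$.

For $\Lambda>0$, define on $\mathcal H\times\mathbb R$
$$s=-\frac{t_{n+1}}{\zeta_n}(m_n,\Lambda),\qquad\ell(x)=\Phi(\hat y_n)+1+\langle s,x-(\hat y_n,0)\rangle .$$
Choose $x_0$ so that the run on $\ell$ reaches $(\hat y_n,0)$ at time $n$. Its momentum is then $(m_n,\Lambda)$. Its iterates have the form $(\hat y_n,0)+\sigma s$, for finitely many $\sigma\ge0$. Neither these numbers nor the $\mathcal H$-components depend on $\Lambda$. So $\ell\ge\max\{1,\Phi\}$ at these iterates when $\Lambda$ is large.

Continue the run on $\Phi$, seen as a function on $\mathcal H\times\mathbb R$. By (3) and $a>1$, the last coordinate stays in an interval $[\Lambda,C\Lambda]$. For large $\Lambda$, we have $\ell\le0$ at all these later iterates and on $X:=Z\times[\Lambda,C\Lambda]$. Fix such a $\Lambda$, and set
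$$F=\max\big\{\Phi,\ \ell,\ (\operatorname{dist}(\cdot,X)/\kappa)^{1/\theta}\big\}.$$
For large $\kappa$, the third term is at most $\max\{\Phi,\ell\}$ at every iterate. At each iterate, the function that produced it is therefore active in the maximum, and its subgradients are subgradients of $F$. Hence the whole sequence is the run of (1) on $F$. Finally, $F$ vanishes exactly on $X$, and the third term gives (2) and coercivity. ∎

Next, we solve the recursion for prescribed positions. Suppose that $s_k$ is a subgradient at both $y_k$ and $\hat y_k$. Then (1) reads
$$\hat y_{k+1}=\hat y_k+m_k-(1+b)s_{k+1},\qquad y_{k+1}=\hat y_{k+1}+bs_{k+1},$$
$$t_{k+2}m_{k+1}=(t_{k+1}-1)m_k-(t_{k+1}-1-b)s_{k+1}.$$
For large $k$, introduce $d_k=t_{k+1}m_k/(t_k-1-b)$ and $P_k=\hat y_k-(1+b)d_k$. The recursion is equivalent to
$$d_{k+1}=A_kd_k-s_{k+1},\qquad P_{k+1}=P_k+B_kd_k, \tag{9}$$
where, by Assumption 2,
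$$A_k=\Big(1-\frac1{t_{k+1}}\Big)\frac{t_k-1-b}{t_{k+1}-1-b}=1-\frac ak+\mathcal O\Big(\frac{\log k}{k^2}\Big),$$
$$B_k=(1+b)(1-A_k)+\frac{t_k-1-b}{t_{k+1}}=1+\frac bk+\mathcal O\Big(\frac{\log k}{k^2}\Big).$$

*Proof of Theorem 3.3.* We give three constructions, each starting at a large index $n$. The first two prove (ii). They also prove (i) in regimes I–III, where $\theta<1/2$ and $p=q$. The third proves (i) in regime IV.

**Construction 1: regime I.** Take $\mathcal H=\mathbb R$, $d_n=0$ and $s_k=k^{-\nu-1}$. Since $a>\nu$, (9) gives, for $k>n$,
$$-d_k\asymp k^{-a}\sum_{n<j\le k}j^{a-\nu-1}\asymp k^{-\nu}.$$
Thus $\hat y_k\le y_k\le\hat y_{k-1}$ and $\hat y_{k-1}-\hat y_k\asymp k^{-\nu}$. As $\nu>1$, we can translate the sequence so that $\hat y_k\downarrow0$. Then $\hat y_k\asymp y_k\asymp k^{1-\nu}$.

Let $\Phi$ be the continuous function that vanishes on $\mathbb R_-$, has slope $s_k$ on $[\hat y_k,\hat y_{k-1}]$, and has slope $s_{n+1}$ to the right of $\hat y_n$. It is convex, and $\Phi(\hat y_k)\asymp\Phi(y_k)\asymp k^{-2\nu}$. Since $2\nu\theta=\nu-1$, Lemma 3.4 applies with $Z=\{0\}$.

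**Construction 2: statement (ii) in regimes II, III and IV.** In these regimes, Table 1 gives
$$q>1,\qquad3q\ge2a,\qquad(2-2\theta)q\ge1+\min\{q,2a\}. \tag{10}$$

*A curve that never comes back.* Let $\mathcal H=L^2(\mathbb R)$. Fix a smooth function $\chi$ supported in $[0,1]$ with $\|\chi'\|=1$, and let $\omega(u)=\chi(\cdot-u)$. Then
$$\langle\omega,\omega'\rangle=0,\qquad\|\omega'\|=1,\qquad\langle\omega,\omega''\rangle=-1,$$
and $\omega(u)\perp\omega(\tilde u)$ when $|u-\tilde u|\ge1$. Put $R(u)=\langle\omega''(0),\omega''(u)\rangle$. Integration by parts gives
$$\int_0^\Delta(\Delta-u)R(u)\,du=\tfrac12\|\omega'(\Delta)-\omega'(0)\|^2\ge c\Delta^2\qquad\text{for }|\Delta|\le3. \tag{11}$$
The inequality holds because the middle term is positive for $\Delta\ne0$ and equivalent to $R(0)\Delta^2/2$ at $0$.

*Values and speed.* For $\tau\ge2$, let
$$\varphi(\tau)=(\tau\log\tau)^{-q},\qquad I(\tau)=\tau^{2a}\log^2\tau,\qquad K(\tau)=\frac1{I(\tau)}\Big(I(2)\varphi(2)-2\int_2^\tau I\varphi'\Big).$$
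Here $\varphi$ will be the objective value, and $K$ approximately the squared speed. By construction,
$$\frac{K'}2+\Big(\frac a\tau+\frac1{\tau\log\tau}\Big)K+\varphi'=0. \tag{12}$$
Moreover, $K(2)=\varphi(2)$, and by (10),
$$\big(I(K-\varphi)\big)'=\frac{I\varphi}\tau\Big(3q-2a+\frac{3q-2}{\log\tau}\Big)\ge(2a-2)\frac{I\varphi}{\tau\log\tau}.$$
Thus $K\ge\varphi$, and integrating over $[\tau/2,\tau]$ gives $K-\varphi\ge c\varphi/\log\tau$. Also, $IK$ is increasing. For large $\tau$, we conclude that
$$K-\varphi\ge\frac{cK}{\log\tau},\qquad K\ge c\,(\tau\log\tau)^{-\min\{q,2a\}}. \tag{13}$$
The definition of $K$ gives $K=\mathcal O(\tau^{-\sigma})$ for every $\sigma<\min\{q,2a\}$. Equation (12) and $\varphi\le K$ give $K^{(j)}=\mathcal O(K/\tau^j)$ for each $j$.

*The trajectory.* Define
$$h=\big((1+b)R(0)\,\tau\log\tau\big)^{-1/2},\qquad u(\tau)=\int_2^\tau h,\qquad\rho=\frac{\sqrt K}h,\qquad S=h\sqrt K,$$
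and let $Y(\tau)=\rho(\tau)\,\omega(u(\tau))$. This curve is bounded, because $\min\{q,2a\}>1$. We have $h\to0$, $\tau h\to\infty$, and
$$Y^{(j)}=\rho h^j\Big(\omega^{(j)}(u)+\mathcal O\big(\tfrac1{\tau h}\big)\Big)\qquad\text{for }j\le4. \tag{14}$$
In particular, $Y'$, $Y''$ and $Y'''$ have sizes $S/h$, $S$ and $Sh$.

The exact identity $\|Y'\|^2=K+\rho'^2\|\chi\|^2$, together with $\rho^2/\tau^3=o(S^2)$, gives
$$\big\langle Y''+\tfrac a\tau Y',Y'\big\rangle=\tfrac12K'+\tfrac a\tau K+o(S^2).$$
By (14), $(1+b)\|Y''\|^2=K/(\tau\log\tau)+o(S^2)$. Equation (12) then yields
$$\varphi'+\big\langle Y''+\tfrac a\tau Y',\ Y'+(1+b)Y''\big\rangle=o(S^2). \tag{15}$$

We solve (9) exactly by setting
$$P_k=Y(k),\qquad d_k=\frac{Y(k+1)-Y(k)}{B_k},\qquad s_k=A_{k-1}d_{k-1}-d_k .$$
With all functions evaluated at $k$, Taylor's formula and (14) give
$$s_k=-Y''-\frac akY'+\mathcal O\Big(\frac Sk\Big),\qquad\hat y_k=Y+(1+b)Y'+\frac{1+b}2Y''+o(S). \tag{16}$$

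*Fitting a convex function.* For $k>n$, let $\ell_k(x)=\varphi(k)+\langle s_k,x-\hat y_k\rangle$. By (14) and (16), $\langle s_k,\hat y_k\rangle=K(k)(1+\mathcal O(k^{-1/3}))$. So (13) gives
$$\ell_k(0)=\varphi(k)-K(k)\big(1+\mathcal O(k^{-1/3})\big)<0. \tag{17}$$
We claim that, if $n$ is large,
$$\ell_k(\hat y_l)\le\ell_l(\hat y_l)\quad\text{and}\quad\ell_k(y_l)\le\ell_l(y_l)\qquad\text{for all }k,l>n. \tag{18}$$

Call $k$ and $l$ *far* if $|u(k)-u(l)|>2$, and *near* otherwise. The vectors $s_k$, $y_k$ and $\hat y_k$ are linear combinations of $Y(k-1)$, $Y(k)$ and $Y(k+1)$. For far indices, $s_k$ is thus orthogonal to $y_l$ and $\hat y_l$. The left-hand sides of (18) then equal $\ell_k(0)<0$, while the right-hand sides are at least $\varphi(l)>0$.

Now let $k\ne l$ be near. Then $|l-k|=\mathcal O(1/h(k))=o(k)$, so $h$, $K$, $S$ and $\varphi$ vary by a factor $1+o(1)$ between $k$ and $l$. Write $h=h(k)$ and $S=S(k)$, and let
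$$\Gamma(\tau)=\varphi(\tau)+\big\langle Y''(k)+\tfrac akY'(k),\ Y(\tau)+(1+b)Y'(\tau)\big\rangle .$$
We have $\|\hat y_l-\hat y_k\|=\mathcal O(S|l-k|/h)$ and $\|Y''(l)-Y''(k)\|=\mathcal O(Sh|l-k|)$. Hence (16) gives, uniformly over near pairs,
$$\ell_l(\hat y_l)-\ell_k(\hat y_l)=\Gamma(l)-\Gamma(k)+o(S^2|l-k|).$$
By (15), $\Gamma'(k)=o(S^2)$. By (14), for $\tau$ between $k$ and $l$,
$$\Gamma''(\tau)=S^2\big(R(h(\tau-k))+o(1)\big).$$
Integrate twice and use (11) with $\Delta=h(l-k)$. Since $|l-k|\ge1$,
$$\ell_l(\hat y_l)-\ell_k(\hat y_l)\ge(c-o(1))\,S^2(l-k)^2 .$$
Replacing $\hat y_l$ by $y_l$ adds $b\langle s_l-s_k,s_l\rangle=\mathcal O(S^2h|l-k|)$, which is of lower order. This proves (18).

Set $\Phi=\max\{0,\sup_{k>n}\ell_k\}$. This function is convex and Lipschitz, and $\Phi(0)=0$. By (18), $s_k$ is a subgradient at both $y_k$ and $\hat y_k$. Our sequence is therefore the run of (1) on $\Phi$ from time $n$, and
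$$\Phi(\hat y_k)=\varphi(k),\qquad\Phi(y_k)=\varphi(k)+b\|s_k\|^2 .$$

*The error bound.* Let $Z$ be the intersection of $\{\Phi=0\}$ with a closed ball centered at $0$ that contains the iterates. Fix $l>n$, and evaluate $\varphi$, $K$ and $S$ at $l$.

If $\varphi<K/8$, put $\mu=2\varphi/K$. For $k$ near $l$, (17) gives $\ell_k(0)\le-K/2$. By (18),
$$\ell_k((1-\mu)\hat y_l)\le\varphi-\mu K/2=0 .$$
For $k$ far from $l$, this value is $\ell_k(0)<0$. So $(1-\mu)\hat y_l\in Z$. If $\varphi\ge K/8$, we simply use $0\in Z$. In both cases,
$$\operatorname{dist}(\hat y_l,Z)\le\frac{8\varphi}K\|\hat y_l\|\le\frac{C\varphi}S .$$
By (13) and (10),
$$S^2\ge c\,(l\log l)^{-1-\min\{q,2a\}}\ge c\,\varphi^{2-2\theta}.$$
Hence $\operatorname{dist}(\hat y_l,Z)\le C\Phi(\hat y_l)^\theta$. If $b=1$, then $\theta\le1/2$, and
$$\operatorname{dist}(y_l,Z)\le C\varphi^\theta+\|s_l\|\le C\Phi(y_l)^\theta .$$
Lemma 3.4 now gives (ii).

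**Construction 3: statement (i) in regime IV.** Let $\mathcal H=\ell^2$, $\hat y_n=0$ and $m_n=(2^{-j})_{j\ge1}$. On the zero function, coordinate $j$ would increase, with momentum $\asymp2^{-j}k^{-a}$ by (3). Let $w_j$ be the position it would reach at time $N_j=n+2^{2^j}$, and set
$$\Phi(x)=\sum_{j\ge1}(x^{(j)}-w_j)_+^{\,\beta},\qquad\beta=\min\{2,1/\theta\}\in\,]1,2].$$
Since $\|\cdot\|_2\le\|\cdot\|_\beta$, this function satisfies (2) with exponent $1/\beta\ge1/2$. Step 1 of the proof of Theorem 3.2 applies from any initial state, and gives $E_k=\mathcal O(k^{-2a})$. The values are thus bounded, and so are the iterates because $a>1$. As $\theta\le1/\beta$, Lemma 3.4 applies with $Z$ the intersection of $\{\Phi=0\}$ with a large ball.

The coordinates evolve independently, and coordinate $j$ moves freely until time $N_j$. At that time, $x_{N_j}^{(j)}$ exceeds $w_j$ by
$$\xi_j\asymp2^{-j}N_j^{-a}\asymp N_j^{-a}/\log N_j .$$
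A proximal step turns an excess $\xi\le1$ into the excess $\xi'$ that solves $\xi'+\beta\xi'^{\,\beta-1}=\xi$. Hence
$$\xi'\ge(\xi/3)^{1/(\beta-1)}. \tag{19}$$
So $\Phi(y_{N_j+1})\ge c\,\xi_j^{\beta/(\beta-1)}$ for large $j$. Since $a\beta/(\beta-1)=p$ and $a>1$, this proves (i). ∎

## 4 Extensions

### 4.1 Length of the Trajectory

For classical descent methods, the KL property implies that the iterates have finite length. As observed in [1], the usual argument does not apply to inertial methods. Ryu [17] showed that the continuous-time model with $a=3$ can have infinite length for a convex potential. For (1) under the KL property, the threshold is as follows.

**Corollary 4.1 (Finite length).** *Let Assumptions 1 and 2 and the KL property (2) hold, and let $b\in\{0,1\}$. If $a>3$ or $\theta>1/4$, then $\sum_k\|y_{k+1}-y_k\|<\infty$, and $(y_k)$ converges strongly to a minimizer. If $a\le3$ and $\theta\le1/4$, the sum diverges for some coercive instance on a separable Hilbert space.*

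*Proof.* We have
$$\|y_{k+1}-y_k\|\le\|v_{k+1}\|+\|e_k\|\le\sqrt{2E_{k+1}}+\sqrt{2E_k}.$$
So it suffices that $E_k=\mathcal O(k^{-\sigma})$ for some $\sigma>2$. If $\theta>1/4$, this follows from (7), since $\min\{2a,\nu\}>2$. If $a>3$ and $\theta\le1/4$, it follows from (8), since $\min\{2a/3,2\nu\}>2$. The limit is a minimizer by lower semi-continuity.

If $a\le3$ and $\theta\le1/4$, we are in regime II or III, and $q=\max\{2a/3,\nu\}\le2$. In Construction 2, (16) gives
$$\|y_{k+1}-y_k\|\ge c\sqrt{K(k)}\ge c\sqrt{\varphi(k)}\ge\frac c{k\log k}$$
for large $k$, which is not summable. ∎

### 4.2 Effect of the Plain Step

The KL bound of [1] concerns $\hat y_k$. For these iterates, alternated extrapolation has a better exponent than FISTA precisely when $\theta>1/2$.

**Proposition 4.2 (Alternated extrapolation).** *Let Assumptions 1 and 2 and the KL property (2) hold, with $b=1$. Put $\hat p=p$ if $\theta\le1/2$, and $\hat p=a\theta/(1-\theta)^2$ if $\theta>1/2$. Then $F(\hat y_k)-F^\star=\mathcal O(k^{-\hat p})$, with the logarithmic factors of Theorem 3.2 when $a\in\{\nu/2,3\nu\}$. For some instance on a separable Hilbert space, $F(\hat y_k)-F^\star\ge c\,(k\log k)^{-\hat p}$ for infinitely many $k$.*

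*Proof.* For $\theta\le1/2$, the upper bound follows from $F(\hat y_k)\le F_k$. For $\theta>1/2$, Lemma 2.1 at $y_k$ provides $\hat s\in\partial F(\hat y_k)$ with $\|\hat s\|\le\operatorname{dist}(y_k,X^\star)\le CF_k^\theta$. Lemma 2.2 then gives $F(\hat y_k)\le CF_k^{\theta/(1-\theta)}$, and Theorem 3.2 concludes.

In regimes I–III, the lower bound is Theorem 3.3(ii). In regime IV, apply (19) twice in Construction 3 to get $\Phi(\hat y_{N_j+1})\ge c\,\xi_j^{\beta/(\beta-1)^2}$. It remains to note that $a\beta/(\beta-1)^2=\hat p$. ∎

For Nesterov's sequence and $\theta>1/2$, the exponent $1/(1-\theta)$ of [1] is thus replaced by the exact value $3\theta/(1-\theta)^2$.

### 4.3 Scope of the Lower Bounds

**Remark 4.3 (Monotone variants).** For $b=0$, the values $F(y_k)$ are strictly decreasing on the instances of Theorem 3.3(ii). The descent test of MFISTA [18] and the function-value restart test of [19] are therefore never triggered. Both methods coincide with FISTA on these instances and obey the same lower bound.

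**Remark 4.4 (Smooth objectives).** In regimes I–III, the lower bounds on $F(y_k)$ also hold, for large $k$, with $g=0$. Take for $f$ the Moreau envelope of the function $F$ built above. A unit gradient step on $f$ is $\operatorname{prox}_F$, so the iterates are unchanged. Moreover, $f(y_k)\ge F(y_k)-\frac12\|s_k\|^2$, and $\|s_k\|^2=o(F(y_k))$ in these regimes. Finally, $\operatorname{dist}(\cdot,X^\star)\le\sqrt{2f}+\kappa f^\theta$, so $f$ satisfies (2) with $\eta=1$.

**Remark 4.5 (Finite dimension).** Fix $N$. Let $V$ be the span of $x_0$, the iterates up to time $N$, and the projections of these points onto $X^\star$. On $V$, consider
$$\max\big\{F,\ (\operatorname{dist}(\cdot,X^\star\cap V)/\kappa)^{1/\theta}\big\}.$$
This function has the same first $N$ iterates and values as $F$, the same constant $\kappa$, and the same initial distance to its minimizers. Since $\dim V=\mathcal O(N)$, the lower bounds apply to every estimate in $\mathbb R^n$ whose constant depends only on the data listed in Theorem 3.2.

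## 5 Conclusion

Under the KL property alone, the worst-case exponent of FISTA and of alternated extrapolation in Hilbert spaces depends on how the friction $a$ compares with the plain exponent $\nu$. Inertia lowers the exponent for $a<\nu/2$, leaves it unchanged up to $3\nu/2$, and raises it beyond, reaching the optimal value $2\nu$ at $a=3\nu$. For Nesterov's sequence, $\theta=1/4$ is the threshold both for an exponent above $2$ and for finite length. Whether semi-algebraic functions in a fixed dimension have better asymptotic exponents is not settled here.

## Appendix: Proofs of the Recalled Lemmas

*Proof of Lemma 2.1.* Let $G=x-y$ and $D=\nabla f(x)-\nabla f(y)$, so that $s=G-D$. The optimality condition of the proximal step is $G-\nabla f(x)\in\partial g(y)$, which shows that $s\in\partial F(y)$. By convexity of $f$ at $x$ and of $g$ at $y$,
$$F(w)\ge f(x)-\langle\nabla f(x),G\rangle+g(y)+\langle G,w-y\rangle .$$
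Since $f$ is convex and $1$-smooth, $f(x)\ge f(y)+\langle\nabla f(y),G\rangle+\frac12\|D\|^2$. Therefore
$$F(w)\ge F(y)+\tfrac12\|s\|^2-\tfrac12\|G\|^2+\langle G,w-y\rangle .$$
The last two terms equal $\frac12\|y-w\|^2-\frac12\|x-w\|^2$. ∎

*Proof of Lemma 2.2.* Let $\bar x$ be the projection of $x$ onto $X^\star$. If $F(x)\le\eta$, the first inequality follows from (2). Otherwise, the point $\bar x+\frac\eta{F(x)}(x-\bar x)$ has value at most $\eta$ and projects onto $\bar x$. Applying (2) there gives
$$\|x-\bar x\|\le\kappa\eta^{\theta-1}F(x)\le\bar\kappa F(x)^\theta .$$
The second inequality follows from $F(x)\le\langle s,x-\bar x\rangle\le\bar\kappa\|s\|F(x)^\theta$. ∎
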